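# The dynamic maximum capacity path interdiction problem

Claude

*Autonomous unpublished manuscript*

*Keywords:* Networks; Maximum capacity path; Dynamic network interdiction; Minimum cuts; Computational complexity

## Abstract

This paper considers a maximum capacity path game in which the interdictor attacks while the user travels. Before each move of the user, the interdictor may lower any arc capacities by continuous amounts, paying linear costs from a single budget. We solve this game in strongly polynomial time on every directed network, with any limit on the number of attacks or with none. For unlimited attacks, we prove a dynamic counterpart of the max-flow min-cut theorem. It yields an optimal routing policy that inspects only the next arc, and it also solves the problem of a deterministic user facing a hidden attack. Finally, we show that one additive side constraint makes the game PSPACE-hard, and that dynamic shortest-path interdiction is PSPACE-complete.

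## 1. Introduction

The capacity of a path is the smallest capacity of its arcs, and the maximum capacity path problem asks for a path between two given nodes on which this quantity is largest (Hu, 1961; Pollack, 1960). It is a basic model for routing under a bandwidth requirement. In the continuous maximum capacity path interdiction problem (CMCPIP) of Tayyebi, Mitra, & Sefair (2022), an *interdictor* first spends a budget on lowering capacities, and a *user* then selects a path. They solve it in strongly polynomial time and interpret its value as the capacity that the user can count on under attack.

That guarantee requires the attack to be finished and disclosed before the user departs. An adversary can do better by saving its resources until the user has entered a poorly connected part of the network. Tayyebi et al. (2022) list multi-stage interaction and asymmetric information among the directions that they leave open.

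In this paper, we study the dynamic maximum capacity path interdiction problem (DMCPIP), in which the interdictor may attack whenever the user reaches a node. The difficulty comes from cycles. If the user can return to a damaged region, then a state of the game must record all past attacks. For this reason, the polynomial algorithms for the closest dynamic games are confined to acyclic networks (Bellitto, Cohen, Escoffier, Nguyen, & Rabie, 2024; Sefair & Smith, 2016).

Our main result is that **DMCPIP is solvable in strongly polynomial time on arbitrary directed networks**, whether or not the number of attacks is limited (Theorem 4). The reason is that the interdictor never needs an arc destroyed in one attack to support a later one. Its cost therefore splits into a sum of minimum cuts in nested subgraphs, and each additional attack adds only $O(n^2)$ minimum cut computations to the test of a target capacity in an $n$-node network (Theorem 1).

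For unlimited attacks, this structure gives a min-max theorem. The least budget that stops the user equals the largest label of the origin in a node labeling certified by flows (Theorem 3). The user plays optimally by following maximum capacity paths *with respect to these labels* (Theorem 2). A special case is a version of Menger's theorem for arcs that fail during the trip (Corollary 1).

We draw two consequences. First, against a deterministic user who sees only the arcs leaving its current node, a hidden static attack is as harmful as a fully adaptive one (Theorem 5). Second, limiting the interdictor to $k$ attacks raises the budget that it needs by a factor of at most $1+(n-1)/k$, which is tight up to a constant (Theorem 6). We also show that tractability ends as soon as the user must respect one additive constraint. The same construction proves that the dynamic shortest-path interdiction problem of Sefair & Smith (2016) is PSPACE-complete (Theorem 7).

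The remaining sections are as follows. Section 2 discusses earlier work, and Section 3 defines the game. Section 4 develops its structure, on which the algorithms of Section 5 are built. Section 6 treats hidden attacks and the value of adaptivity. Section 7 proves the hardness results, and Section 8 concludes.

## 2. Literature review

Most interdiction models allow one attack followed by one response (see Smith & Song, 2020 for a survey). For maximum capacity paths, Andersson (2008) considers arc removals, Mohammadi & Tayyebi (2019) fixed costs, and Tayyebi et al. (2022) linear costs. With a global budget, these static problems are solved by fixing a target capacity and computing a minimum cut. We borrow the device of fixing a target, as well as the resulting arc weights and the two-phase search of Tayyebi et al. (2022).

Several models let an adversary act during the trip.

- **Dynamic shortest-path interdiction** (Sefair & Smith, 2016): The interdictor lengthens a limited number of arcs at times of its choice. The authors give an exact dynamic program with exponentially many states, which becomes polynomial on acyclic networks. Our order of play is theirs.
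- **Canadian traveller problems** (Bar-Noy & Schieber, 1991; Papadimitriou & Yannakakis, 1991): Blockages are discovered locally, and deciding whether a given travel time can be guaranteed is PSPACE-complete. Bellitto et al. (2024) solve the acyclic case in polynomial time. They also note that, in a static undirected graph, guaranteed arrival is just a matter of edge connectivity. This fails in directed graphs, where the user may be unable to retreat.
- **Sabotage games** (Kvasov, 2016; Löding & Rohde, 2003): The adversary has an allowance of deletions per move instead of a total budget. Deciding whether the user can arrive is PSPACE-hard.
- **Routing under online delays** (Depian, Kern, Röder, Terziadis, & Wallinger, 2023; Füchsle, Molter, Niedermeier, & Renken, 2022): The adversary delays connections in a temporal graph. Depending on the rules, the game is polynomial or PSPACE-complete.

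Our Algorithm 1 fixes labels in increasing order, as Dijkstra's algorithm does. Khachiyan et al. (2008) and Andersson (2008) use this principle when each node has its own interdiction budget. Here the budget is shared, and the label updates are minimum cuts. To handle the continuous target, we use the parametric search of Megiddo (1979).

We are not aware of an earlier polynomial algorithm or min-max characterization for our game on networks with cycles, even with unit costs and arrival as the only objective. Nor are we aware of an earlier proof of PSPACE-hardness for the problem of Sefair & Smith (2016).

## 3. Problem definition and formulation

Let $G=(V,A)$ be a directed graph with $n$ nodes, $m$ arcs, and no loops or parallel arcs. The origin is $s$ and the destination is $t\neq s$. Arc $a$ has capacity $c_a$ and costs $w_a$ per unit of reduction, and the budget is $W$. These data are positive integers. We write $c_{\max}=\max_a c_a$ and $\Omega=\sum_a w_a$. The affordable reductions form the set

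$$\mathcal D=\Big\{\mathbf d:\ \mathbf 0\le \mathbf d\le \mathbf c,\ \sum_{a\in A}w_ad_a\le W\Big\}.$$

With $\mathcal P$ denoting the set of $st$-paths, CMCPIP is

$$\min_{\mathbf d\in\mathcal D}\ \max_{P\in\mathcal P}\ \min_{a\in P}\,(c_a-d_a). \tag{1}$$

An instance of DMCPIP also specifies a limit $r\in\{1,2,\dots\}\cup\{\infty\}$ on the number of attacks. The user starts at $s$ with $\mathbf d=\mathbf 0$. Until it reaches $t$, the following stage is repeated under perfect information.

1. The interdictor either *passes* or *attacks*. An attack replaces $\mathbf d$ by a different vector $\mathbf d'\in\mathcal D$ with $\mathbf d'\ge\mathbf d$. It may involve any arcs of the network.
2. The user traverses an arc leaving its current node.

Nodes and arcs may be revisited. The user's payoff is the smallest capacity of a traversed arc, each measured at the time of traversal. The payoff is zero if the user never reaches $t$. Writing $p(\sigma_I,\sigma_U)$ for the payoff under a pair of strategies, DMCPIP asks for

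$$\inf_{\sigma_I}\ \sup_{\sigma_U}\ p(\sigma_I,\sigma_U) \tag{2}$$

and for optimal strategies. Example 1 shows that (2) can be smaller than (1).

**Example 1.** Let $V=\{1,\dots,5\}$, $s=1$, $t=5$, and $W=24$. All capacities are 10, and the arcs and costs are as follows.

| $a$ | (1,2) | (1,3) | (3,4) | (4,3) | (1,5) | (2,5) | (3,5) | (4,5) |
|---|---|---|---|---|---|---|---|---|
| $w_a$ | 9 | 9 | 9 | 9 | 1 | 2 | 1 | 2 |

The best static attack lowers the four arcs entering node 5 to capacity 6. A dynamic interdictor instead lowers $(1,5)$ to 4 at cost 6 and waits. If the user moves to node 2, it lowers $(2,5)$ to 4 at cost 12. If the user moves to node 3, it lowers $(3,5)$ and $(4,5)$ to 4 at cost 18. The payoff is thus at most 4.

## 4. Problem properties

We first replace the continuous game by a family of finite games. We then derive a recursion for limited attacks and a routing policy for unlimited attacks.

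### 4.1. Reduction to a blocking game

**Definition 1.** The *blocking game* is played on a directed graph with positive arc weights $\mathbf u$, a budget $W\ge0$, and a limit on the number of attacks. Stages are as in Section 3, except that an attack permanently blocks a nonempty set of additional arcs. The set $D$ of all blocked arcs must satisfy $u(D):=\sum_{a\in D}u_a\le W$. The user traverses only unblocked arcs and wins if it reaches $t$. Otherwise the interdictor wins.

This is a reachability game with perfect information and finitely many positions, so from each position exactly one player has a winning strategy. For $z\ge0$, let $\mathcal B(z)$ be the blocking game from $s$ with budget $W$, limit $r$, and the following arcs and weights:

$$A^z=\{a\in A:c_a>z\},\qquad u^z_a=w_a(c_a-z). \tag{3}$$

**Lemma 1.** *There is a rational $z^*\in[0,c_{\max}]$ with denominator at most $\Omega$ such that the interdictor wins $\mathcal B(z)$ if and only if $z\ge z^*$. This number is the value of DMCPIP. A winning interdictor strategy in $\mathcal B(z^*)$ gives an optimal interdictor strategy. If $z^*>0$, a winning user strategy in $\mathcal B(z^\circ)$, where $z^\circ=z^*-1/(2\Omega^2)$, gives a user strategy that secures $z^*$.*

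**Proof.** Suppose that the interdictor wins $\mathcal B(z)$. By lowering an arc to $z$ whenever its strategy blocks that arc, it holds the payoff to at most $z$. Suppose instead that the user wins $\mathcal B(z)$. It can regard an arc of $A^z$ as blocked once its capacity is at most $z$. These arcs have total weight at most $W$ and their set changes at most $r$ times, so the user obtains more than $z$. Consequently, if the interdictor wins $\mathcal B(z)$, it wins $\mathcal B(z')$ for all $z'\ge z$. It clearly wins $\mathcal B(c_{\max})$.

For $D\subseteq A$, let $z_D$ be the least $z\ge0$ with $\sum_{a\in D}w_a\max\{0,c_a-z\}\le W$. Call zero, the capacities, and the numbers $z_D$ *critical*. A positive $z_D$ equals $(\sum_{a\in D'}w_ac_a-W)/\sum_{a\in D'}w_a$ for some nonempty $D'\subseteq D$. Thus critical numbers have denominators at most $\Omega$, and distinct ones differ by at least $1/\Omega^2$. The arcs and affordable sets of $\mathcal B(z)$ do not change when $z$ is rounded down to a critical number. Hence there is a least $z^*$ at which the interdictor wins, and it is critical.

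It remains to secure $z^*$ for the user when $z^*>0$. We have $z^\circ>0$, and $[z^\circ,z^*)$ contains no critical number. In particular, every arc of $A^{z^\circ}$ has initial capacity at least $z^*$. Let the user regard as blocked the set $D$ of those arcs in $A^{z^\circ}$ whose current capacity is below $z^*$. The current reduction is affordable, so $z_D<z^*$ and therefore $z_D<z^\circ$. Thus $D$ is affordable in $\mathcal B(z^\circ)$. The user's winning strategy in that game reaches $t$ along arcs of capacity at least $z^*$. □

### 4.2. A recursion on the number of attacks

Fix a graph with positive weights $\mathbf u$. Let $\beta_k(v)$ be the least budget with which the interdictor wins the blocking game from $v$ using at most $k$ attacks, or $\infty$ if no budget suffices. Thus $\beta_k(t)=\infty$. Also, $\beta_0(v)$ is $\infty$ if a $vt$-path exists and zero otherwise. We abbreviate $\beta_\infty$ to $\beta$.

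Let $(S,S')$ denote the set of arcs from $S$ to $S'$. For a node set $T\ni t$ and $v\in T\setminus\{t\}$, the weight of a minimum $vt$-cut in the subgraph induced by $T$ is

$$\lambda_T(v)=\min\{u(S,T\setminus S):\ v\in S\subseteq T\setminus\{t\}\}.$$

We set $\lambda_T(t)=\infty$, and $\lambda_T(v)=0$ for $v\notin T$.

**Definition 2.** A *labeling* is a function $\pi:V\to[0,\infty]$ with $\pi(t)=\infty$. For real $\theta\geq 0$, write $[\pi>\theta]=\{v:\pi(v)>\theta\}$. Define the labelings

$$(\Phi\pi)(v)=\min_{\theta\ge0}\big\{\theta+\lambda_{[\pi>\theta]}(v)\big\},\qquad (\Psi\pi)(v)=\max_{P}\ \min_{x\in P}\pi(x), \tag{4}$$

where $P$ ranges over the $vt$-paths and $x$ over the nodes of $P$. If there is no such path, then $(\Psi\pi)(v)=0$.

The minimum over $\theta$ is attained at zero or at a finite label. Hence $\Phi\pi$ can be found with $O(n^2)$ minimum cut computations. Finding $\Psi\pi$ is a maximum capacity path computation with capacities on the nodes.

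The term $\theta+\lambda_{[\pi>\theta]}(v)$ describes an interdictor that keeps $\theta$ in reserve. It cuts only those routes that avoid every node at which the reserve would suffice. This charges later attacks as if the network were undamaged, so it may appear wasteful. Lemma 2 shows that nothing is lost.

Fix $W$. In *position* $(v,D,k)$, the user is at $v$, the blocked set is $D$ with $u(D)\le W$, at most $k$ attacks remain, and the interdictor is to move. The position is *good* if the interdictor wins from it with total expenditure, including $u(D)$, at most $W$.

**Lemma 2.** *Let $k\ge1$ be finite. If $(v,D,k-1)$ is good for some $D$, then $(\Phi\beta_{k-1})(v)\le W$.*

**Proof.** Define

$$X=\{x:(x,D,k-1)\text{ is good}\},\qquad Y=\{x:(x,D',k-2)\text{ is good for some }D'\supseteq D\},$$

with $Y=\emptyset$ if $k=1$. Let $S=X\setminus Y$ and $F=(S,V\setminus X)$. Note that $v\in X$ and $t\notin X$.

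We first show that $F\subseteq D$. Let $x\in S$. If an attack enlarging $D$ to $D'$ were a winning move in $(x,D,k-1)$, then passing would be a winning move in $(x,D',k-2)$, and $x$ would belong to $Y$. So passing is the winning move in $(x,D,k-1)$, and every unblocked arc leaving $x$ ends in $X$. Thus $F\subseteq D$, and $\theta:=W-u(F)$ is nonnegative.

Next, we show that $\beta_{k-1}(y)\le\theta$ for every $y\in Y$. Choose $D'\supseteq D$ and a winning strategy $\sigma$ from $(y,D',k-2)$. Every position reached under $\sigma$ is good, has a blocked set containing $D$, and has at most $k-2$ attacks remaining. The user therefore stays in $Y$ and never stands at the tail of an arc of $F$.

Starting from $(y,\emptyset,k-1)$, let the interdictor simulate $\sigma$. Whenever the simulated blocked set after its move is $D''$, it makes the actual blocked set $D''\setminus F$. The user has the same moves in both games, so it never reaches $t$. The simulation needs at most one attack in the first stage and at most $k-2$ later. Since $F\subseteq D''$, it costs at most $W-u(F)=\theta$.

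It follows that $T=[\beta_{k-1}>\theta]$ is disjoint from $Y$. If $v\notin T$, then $\lambda_T(v)=0$. Otherwise $v\in S\cap T$, and every arc from $S\cap T$ to $T\setminus S$ belongs to $F$. In both cases, $\theta+\lambda_T(v)\le\theta+u(F)=W$. □

Theorem 1 removes the history of attacks from the state of the game.

**Theorem 1.** *For every finite $k\ge1$, we have $\beta_k=\Psi\Phi\beta_{k-1}$.*

**Proof.** Let $\alpha=\Phi\beta_{k-1}$, and fix a budget $W$.

We first show that the interdictor wins from any $x$ with $\alpha(x)\le W$. Let $\theta$ attain the minimum in (4), and let $T=[\beta_{k-1}>\theta]$. If $x\notin T$, then $\beta_{k-1}(x)\le\theta\le W$. Otherwise, the interdictor blocks a minimum cut $(S,T\setminus S)$ with $x\in S$ and waits. If the user ever leaves $S$, it arrives at a node $y$ with $\beta_{k-1}(y)\le\theta$. The interdictor then follows its winning strategy from $y$, which remains winning when extra arcs are already blocked. It uses at most $k$ attacks and spends at most $\lambda_T(x)+\theta\le W$.

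If $(\Psi\alpha)(v)\le W$, then every walk from $v$ to $t$ visits such a node $x$. The interdictor passes until this happens, and wins.

If $(\Psi\alpha)(v)>W$, then the user follows a path on which $\alpha>W$. It reaches $t$ unless the interdictor blocks some set $D$ while the user is at a node $x$ of this path. By Lemma 2, $(x,D,k-1)$ is not good. In particular, passing does not win in that position, so the user wins the remainder of the game. □

The proof describes both strategies. After each attack, the user deletes the blocked arcs and recomputes the labels for the remaining number of attacks.

### 4.3. A routing policy for unlimited attacks

**Definition 3.** A labeling $\pi$ is *feasible* if it is finite on $V\setminus\{t\}$ and

$$\lambda_{[\pi>\theta]}(v)\ge\pi(v)-\theta\qquad\text{for all }v\ne t\text{ and }0\le\theta<\pi(v). \tag{5}$$

By the max-flow min-cut theorem, (5) says that $v$ can send $\pi(v)-\theta$ units of flow to $t$ through nodes with labels above $\theta$, with $\mathbf u$ as arc capacities.

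The *$\pi$-policy* keeps the set $K$ of blocked arcs that the user has run into, which is initially empty. It plans a simple path to $t$ in $G-K$ whose smallest node label is as large as possible, and follows it. If the next arc is blocked, it adds that arc to $K$ and plans again. It uses neither the value of $W$ nor any other observation.

**Theorem 2.** *If $\pi$ is feasible and $\pi(s)>W$, then the $\pi$-policy wins the blocking game from $s$ against any number of attacks, in at most $(m+1)(n-1)$ moves.*

**Proof.** Let $A(\theta)$ be the set of arcs with both ends in $[\pi>\theta]$, and consider the inequality

$$u\big(K\cap A(\theta)\big)\ge\pi(s)-\theta. \tag{6}$$

Since $K$ only grows, (6) remains true for a given $\theta$ once it holds. We maintain the invariant that (6) holds for all $\theta\ge\pi(v)$, where $v$ is the current node. This is trivial at the start.

Suppose that the user plans at $v\ne t$. We claim that (6) holds for every $\theta\ge0$ such that $G-K$ has no $vt$-path within $T=[\pi>\theta]$. For $\theta\ge\pi(v)$, this is the invariant. Otherwise, let $R$ be the set of nodes reachable from $v$ in $G-K$ within $T$, so that $t\notin R$. Let $x\in R$ have the largest label $\mu$, and note that $\mu\ge\pi(v)>\theta$.

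The arcs of $(R,T\setminus R)$ belong to $K\cap A(\theta)$. By (5) at $x$, their weight is at least $\mu-\theta$. None belongs to $A(\mu)$, because their tails have labels at most $\mu$. Since $A(\mu)\subseteq A(\theta)$, the invariant at $\mu$ gives

$$u\big(K\cap A(\theta)\big)\ge(\pi(s)-\mu)+(\mu-\theta)=\pi(s)-\theta,$$

which proves the claim.

If no $vt$-path existed in $G-K$, the claim with $\theta=0$ would give $u(K)\ge\pi(s)>W$. So the policy finds a path. Let $\omega$ be its smallest label. By the choice of the path and the claim, (6) holds for all $\theta\ge\omega$. Every node of the path has label at least $\omega$, so the invariant holds while the user follows it.

Each plan after the first is caused by a new arc in $K$. Hence there are at most $m+1$ plans, and the last one reaches $t$. □

## 5. Polynomial-time solution algorithm

We first solve the blocking game with unlimited attacks, and then search for $z^*$. Algorithm 1 labels the nodes in groups. The set $T_j$ consists of $t$ and the nodes that are still unlabeled after iteration $j$.

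---

**Algorithm 1** Label setting for unlimited attacks.

**Input:** A directed graph with positive weights $\mathbf u$ and destination $t$
**Output:** A labeling $\pi$ and arc sets $C_1,C_2,\dots$

1. Set $T_0=V$, $\theta_0=0$, $\pi(t)=\infty$, and $j=1$.
2. For each $v\in T_{j-1}\setminus\{t\}$, compute and store $\lambda_{T_{j-1}}(v)$ and a corresponding cut.
3. Minimize $\theta_i+\lambda_{T_i}(v)$ over $0\le i<j$ and $v\in T_{j-1}\setminus\{t\}$. Let $\theta_j$ be the minimum, $i(j)$ the chosen index, and $C_j=(S_j,T_{i(j)}\setminus S_j)$ the chosen cut.
4. Set $\pi(x)=\theta_j$ for all $x\in S_j\cap T_{j-1}$, and set $T_j=T_{j-1}\setminus S_j$.
5. If $T_j=\{t\}$, stop. Otherwise, increase $j$ by one and go to Line 2.

---

Each iteration labels at least one node. There are thus at most $n-1$ iterations and at most $n(n-1)/2$ minimum cut computations.

The output defines the *phase strategy* of the interdictor. A phase begins with the user at a node labeled in some iteration $j$. The interdictor blocks $C_j$ and then passes until the user leaves $S_j$, at which point the next phase begins. Theorem 3 shows that this strategy and the $\pi$-policy certify each other's optimality.

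**Theorem 3.** *Algorithm 1 returns $\pi=\beta$, and this labeling is feasible. For every $v\neq t$,*

$$\beta(v)=\max\{\pi'(v):\pi'\text{ is a feasible labeling}\}. \tag{7}$$

*The phase strategy wins from $v$ with budget $\beta(v)$ and at most $n-1$ attacks. The sets $S_j$ used in any one play are pairwise disjoint.*

**Proof.** Each candidate in Line 3 of iteration $j+1$ either was a candidate in iteration $j$ or has $i=j$. Hence $0=\theta_0\le\theta_1\le\cdots$.

To verify feasibility, let $v$ be labeled in iteration $j$, and let $0\le\theta<\theta_j$. Let $i$ be the largest index with $\theta_i\le\theta$. Then $i<j$ and $[\pi>\theta]=T_i$. The pair $(i,v)$ was a candidate in iteration $j$, so

$$\pi(v)=\theta_j\le\theta_i+\lambda_{T_i}(v)\le\theta+\lambda_{T_i}(v).$$

This is (5).

Now consider a phase with index $j$. The user starts it in $S_j$, which does not contain $t$, and the phase costs at most $u(C_j)=\theta_j-\theta_{i(j)}$. The user can leave $S_j$ only for a node outside $T_{i(j)}$. This node is not $t$, and it was labeled in an iteration $j'\le i(j)<j$. Hence the user never reaches $t$, and there are at most $n-1$ phases. Because $\theta_{j'}\le\theta_{i(j)}$, the costs telescope to at most the label of the starting node. Therefore $\beta\le\pi$.

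Theorem 2, applied to each starting node, gives $\pi'\le\beta$ for every feasible $\pi'$. This proves $\pi=\beta$ and (7).

Finally, $S_j\subseteq T_{i(j)}\setminus T_j$, so its nodes are labeled in iterations $i(j)+1,\dots,j$. These ranges are disjoint for the phases of one play. □

For unit weights, (7) can be stated in terms of disjoint paths.

**Corollary 1.** *The user can guarantee arrival from $s$ against $k$ adaptively chosen arc deletions if and only if there are node sets $R_0\supseteq R_1\supseteq\dots\supseteq R_k\supseteq\{s,t\}$ with the following property. For all $0\le i\le j\le k$, every node of $R_j\setminus\{t\}$ has $j-i+1$ arc-disjoint paths to $t$ within $R_i$.*

**Proof.** With unit weights, $\beta$ is integral on $V\setminus\{t\}$. If $\beta(s)>k$, the sets $R_i=[\beta>i]$ have the property by (5) and Menger's theorem. Conversely, given the sets, let $\pi(v)$ count those that contain $v\neq t$. If $0\le\theta<\pi(v)$, then $[\pi>\theta]=R_{\lfloor\theta\rfloor}$, and $v$ has $\pi(v)-\lfloor\theta\rfloor$ arc-disjoint paths to $t$ in this set. Thus $\pi$ is feasible, and $\beta(s)\ge\pi(s)=k+1$. □

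**Example 2.** In Example 1, the weights (3) are $(10-z)\mathbf w$ for $z<10$. Table 1 shows the execution of Algorithm 1 with $\mathbf u=\mathbf w$. It gives $\beta(1)=4$, whereas a minimum $st$-cut has weight 6. Solving $4(10-z)=24$ yields $z^*=4$ for $r=\infty$.

**Table 1.** Execution of Algorithm 1 in Example 2.

| $j$ | $i(j)$ | $S_j$ | $C_j$ | $\theta_j$ |
|---|---|---|---|---|
| 1 | 0 | $\{2\}$ | $\{(2,5)\}$ | $0+2=2$ |
| 2 | 0 | $\{3,4\}$ | $\{(3,5),(4,5)\}$ | $0+3=3$ |
| 3 | 2 | $\{1\}$ | $\{(1,5)\}$ | $3+1=4$ |

We now return to the continuous problem. The procedure $\mathrm{Test}(z)$ computes $\beta_r(s)$ for the data (3) and accepts if $\beta_r(s)\le W$. By Lemma 1, it accepts exactly when $z\ge z^*$. If $r\ge n-1$, then $\beta_r=\beta$ by Theorem 3, and the test uses Algorithm 1. Otherwise it applies Theorem 1 $r$ times. Set $\rho=1$ in the first case and $\rho=r$ in the second.

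A test makes $O(\rho n^2)$ minimum cut computations. The first-in, first-out preflow algorithm finds a minimum cut in $O(n^3)$ steps, using only additions, subtractions, and comparisons of the data (Goldberg & Tarjan, 1988). A test therefore takes $\tau=O(\rho n^5)$ steps of this kind.

The Newton method for CMCPIP relies on the required budget being concave in $z$ between consecutive capacities. Here concavity fails: if $s$ has expensive arcs to two nodes, each with a single arc to $t$, then $\beta(s)$ is the *maximum* of the weights of those two arcs. Algorithm 2 uses parametric search instead (Megiddo, 1979).

---

**Algorithm 2** Two-phase algorithm for DMCPIP.

**Input:** $G$, $s$, $t$, $\mathbf c$, $\mathbf w$, $W$, and $r$
**Output:** The value $z^*$

**Phase I:**

1. If $\mathrm{Test}(0)$ accepts, return 0.
2. By binary search, find consecutive elements $z_L<z_U$ of $\{0\}\cup\{c_a:a\in A\}$ such that $\mathrm{Test}(z_L)$ rejects and $\mathrm{Test}(z_U)$ accepts.

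**Phase II:**

3. Run $\mathrm{Test}(z)$ for an unspecified $z\in(z_L,z_U)$, storing each finite number as an affine function of $z$. Resolve each comparison by Line 4.
4. If the two functions differ and are equal at some $\zeta\in(z_L,z_U)$, run $\mathrm{Test}(\zeta)$. Set $z_U=\zeta$ if it accepts, and $z_L=\zeta$ otherwise. The comparison now has one outcome throughout $(z_L,z_U)$; continue with that outcome.
5. When the run in Line 3 ends, return $z_U$.

---

**Theorem 4.** *For every directed network and every limit $r$, Algorithm 2 computes the value of DMCPIP in strongly polynomial time, using $O(\tau^2)$ operations. Alternatively, the value can be found with $O(\rho n^2\log(2c_{\max}\Omega))$ minimum cut computations. Both players have optimal deterministic strategies whose moves are computable in polynomial time.*

**Proof.** After Line 2, the invariant $z_L<z^*\le z_U$ holds. On the open interval $(z_L,z_U)$, the set $A^z$ is constant and the weights are affine, so the symbolic run is well defined. When it ends, the test follows the same branches, and gives the same answer, for all $z$ in the final interval. Since $z_L<z^*$, some of these values are rejected. Hence all are rejected, and $z^*=z_U$.

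Phase I uses $O(\log(m+1))$ tests, and Phase II uses at most one test per comparison. This gives $O(\tau^2)$ operations. Every finite number in a run of the test is an integer combination of its inputs with coefficients of absolute value at most $2^\tau$. The affine functions, the points $\zeta$, and the numbers in $\mathrm{Test}(\zeta)$ thus have polynomial encoding length.

For the alternative bound, bisect $[0,c_{\max}]$ until the interval containing $z^*$ is shorter than $1/(2\Omega^2)$. By Lemma 1, $z^*$ is its only rational with denominator at most $\Omega$, and continued fractions recover it (Schrijver, 1998).

The strategies are obtained through Lemma 1, from Theorem 1 if $r<n-1$ and from Theorems 2 and 3 otherwise. □

## 6. Hidden attacks and the value of adaptivity

Suppose that a single reduction $\mathbf d\in\mathcal D$ is fixed before the trip but is not disclosed. The user knows the instance, and learns the reduced capacities of the arcs leaving a node upon visiting it. We call this the *hidden attack problem*. It is a directed Canadian traveller problem with a bottleneck objective and a continuous budget.

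**Theorem 5.** *The largest payoff that a deterministic user can guarantee in the hidden attack problem equals the value $z^*$ of DMCPIP with $r=\infty$. In particular, it can be computed in strongly polynomial time.*

**Proof.** If $z^*>0$, the strategy given by Lemma 1 and Theorems 2 and 3 only checks whether the next arc has capacity at least $z^*$. It therefore secures $z^*$ against every hidden attack.

Conversely, fix a deterministic strategy for the hidden attack problem. Play it against the phase strategy for $\mathcal B(z^*)$, lowering blocked arcs to capacity $z^*$. Stop attacking if the user traverses an arc of capacity at most $z^*$. The payoff is at most $z^*$. Let $\mathbf d\in\mathcal D$ be the reduction after the last attack.

An arc is attacked only at the start of a phase whose set $S_j$ contains its tail. By the disjointness in Theorem 3, the user has not yet inspected any arc leaving a node of $S_j$. Every capacity that the user observes is therefore already final. The hidden attack $\mathbf d$ produces the same observations, the same walk, and the same payoff. □

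Theorem 6 measures how much budget compensates the interdictor for having fewer opportunities to react. Recall that a static interdictor needs $\lambda_V(s)$.

**Theorem 6.** *In every blocking game and for every finite $k\ge1$,*

$$\lambda_V(s)\le(n-1)\,\beta(s)\qquad\text{and}\qquad\beta_k(s)\le\Big(1+\frac{n-1}{k}\Big)\beta(s).$$

*For all positive integers $k$ and $q$, there is a network with $n=2kq+2$ nodes in which $\beta_k(s)\ge\frac{n-2}{4k}\,\beta(s)>0$.*

**Proof.** The phase strategy from $s$ uses only cuts $C_j$ with $u(C_j)\le\theta_j\le\beta(s)$. Blocking all such cuts at the start costs at most $(n-1)\beta(s)$ and leaves no $st$-path.

For the second bound, the first attack blocks every $C_j$ with $u(C_j)\le\beta(s)/k$, at cost at most $(n-1)\beta(s)/k$. The interdictor then follows the phase strategy. The cuts of one play have total weight at most $\beta(s)$, so at most $k-1$ of them are heavier than $\beta(s)/k$. Only these require further attacks.

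For the lower bound, take $2k$ layers of $q$ nodes. Join $s$ to the whole first layer, and each layer completely to the next, by arcs of weight $kq$. Give each node in a layer an exit arc to $t$ of weight one. Blocking the exit of each visited node shows that $\beta(s)\le2k$.

With a budget below $kq$, only exits can be blocked. Let the user take its current exit if it is open. Otherwise it advances, choosing a node with an open exit when there is one. If the user loses, then for each layer either all its exits were blocked before the user entered it, or an attack occurred while the user was there. With at most $k$ attacks, at least $k$ layers are of the first kind, which is unaffordable. Hence $\beta_k(s)\ge kq\ge(q/2)\beta(s)$. □

## 7. Hardness under an additive constraint

The preceding results use the fact that the user's prospects do not depend on how far it has traveled. We now show that a minimal dependence of this kind changes the complexity.

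In the *toll game*, two arcs of a blocking game with unlimited attacks are toll arcs. The user wins only if it reaches $t$ with at most one toll crossing in total.

In *dynamic shortest-path interdiction* (DSPI), each arc has a nonnegative length and a nonnegative increment (Sefair & Smith, 2016). Before each move, the interdictor may interdict any arcs, up to a given total number. An interdicted arc is permanently lengthened by its increment. The user minimizes the length of its walk to $t$.

We reduce from the truth of quantified Boolean formulas in conjunctive normal form, which is PSPACE-complete (Stockmeyer & Meyer, 1973). A pass through variable gadgets followed by a clause check is a familiar pattern for traveller games (e.g., Bellitto et al., 2024). Since our interdictor may attack arcs that the user has already seen, we record the assignment in arcs that it is forced to block.

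**Theorem 7.** *Deciding the winner of the toll game is PSPACE-complete. Deciding whether the value of DSPI is at most a given bound is also PSPACE-complete. It is PSPACE-hard to distinguish DSPI value at most 1 from value at least 2, even if two arcs have length one, all others have length zero, and all increments are 0 or 2.*

**Proof.** *Membership.* Suppose that the user can meet its bound on tolls or length. At the start, and after each attack, consider the walk that a winning strategy follows if the interdictor keeps passing. This walk reaches $t$. Removing its cycles brings the user to each remaining node with the same attacked set and no greater accumulated cost, so all positions on the resulting path are still winning. There are at most $m$ attacks, so the user can win within $(m+1)n$ moves. A game tree of this depth can be searched in polynomial space.

*Construction.* Take a formula $Q_1\xi_1\cdots Q_N\xi_N\,(\Gamma_1\wedge\dots\wedge\Gamma_M)$ with $U$ universal quantifiers, and set

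$$W=NM+U+M-1.$$

Arcs are either *weak*, with weight one, or *safe*, with weight $W+1$. The nodes are $p_1=s,p_2,\dots,p_{N+1}$, a node $q_i$ for each universal variable, a node $g_j$ for each clause, and $f$, $h$, $t$. Each literal $\ell$ also has a node $x_\ell$ and a set $Y_\ell$ of $M$ further nodes. The arcs are as follows.

- Each variable has safe arcs $(p_i,x_{\xi_i})$, $(x_{\xi_i},p_{i+1})$, and $(x_{\neg\xi_i},p_{i+1})$.
- Each existential variable has a safe arc $(p_i,x_{\neg\xi_i})$.
- Each universal variable has weak arcs $(p_i,q_i)$ and $(q_i,h)$, and a safe arc $(q_i,x_{\neg\xi_i})$.
- Each literal $\ell$ has a safe arc $(f,x_\ell)$ and a *bundle* of $M$ weak arcs $(x_\ell,y)$, $y\in Y_\ell$. Each $y\in Y_\ell$ has safe arcs to $h$ and to every $g_j$ with $\ell\in\Gamma_j$.
- Each clause has a weak *exit* $(g_j,t)$ and a safe arc $(g_j,f)$.
- The toll arcs are $(p_{N+1},f)$ and $(h,t)$. Both are safe.

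On a first pass from $p_1$ to $p_{N+1}$, the user visits one literal node per variable. We read the visited literals as false.

*Case 1: The formula is true.* At existential variables, the user follows a winning assignment strategy. At a universal variable, it moves to $q_i$ if $(p_i,q_i)$ is open, and to $x_{\xi_i}$ otherwise. From $q_i$, it finishes through $h$ if $(q_i,h)$ is open, and moves to $x_{\neg\xi_i}$ otherwise. At a literal node, it finishes through $h$ if a bundle arc is open, and continues to $p_{i+1}$ otherwise. Each such finish uses one toll.

If the user reaches $p_{N+1}$, then the assignment satisfies every clause. Moreover, the $N$ bundles of the false literals are blocked, as is one weak arc for each universal variable. At most $M-1$ other arcs can ever be blocked. The user crosses the toll to $f$ and tries the clauses in turn. It reaches $g_j$ through the bundle of a true literal of $\Gamma_j$, which always has an open arc. If the exit is blocked, it returns to $f$. Not all $M$ exits can be blocked, so the user wins.

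*Case 2: The formula is false.* During the first pass, the interdictor blocks the bundle of each literal node that the user reaches. At a universal variable, it consults a falsifying strategy. To make $\xi_i$ false, it blocks $(p_i,q_i)$. To make $\xi_i$ true, it leaves this arc open and blocks $(q_i,h)$ if the user arrives at $q_i$. The user must therefore proceed to $p_{N+1}$ and cross the toll to $f$. By then, at most $NM+U$ arcs are blocked.

If the user ever moved directly to $x_{\xi_i}$ at a universal variable while $(p_i,q_i)$ was open, then the interdictor has saved one unit. It blocks all $M$ exits. Otherwise, the assignment follows the falsifying strategy, and some clause $\Gamma_j$ has only false literals. Their bundles are blocked, so $g_j$ is unreachable, and the interdictor blocks the other $M-1$ exits. In either event, reaching $t$ requires the second toll $(h,t)$.

*Transfer to DSPI.* Give the toll arcs length one and all other arcs length zero. Give the weak arcs increment 2 and the safe arcs increment 0, and allow $W$ interdictions. In Case 1, the user pays at most 1. In Case 2, it must traverse an interdicted weak arc or make two toll crossings, and pays at least 2. □

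**Remark 1.** Unless P = PSPACE, the value of DSPI cannot be approximated in polynomial time within a factor below 2. Furthermore, the proof of Lemma 1 is unaffected by the toll restriction. Taking unit capacities and $\mathbf w=\mathbf u$, it is thus PSPACE-hard to decide whether DMCPIP with $r=\infty$ and this restriction has positive value.

## 8. Final remarks

We have shown that maximum capacity path interdiction remains strongly polynomial when the interdictor reacts to the user, on every directed network and for every limit on the number of attacks. With unlimited attacks, the single cut of the static problem is replaced by a sequence of cuts around disjoint node sets, and its flow certificate is replaced by a feasible labeling. One additive constraint is enough to make the game PSPACE-hard.

Several questions remain. The strongly polynomial bound in Theorem 4 has a large exponent, and the bisection variant is the more natural one to implement; we have not tested either computationally. Theorem 5 concerns deterministic users and does not determine what randomization achieves against a hidden attack. Finally, (7) expresses the resilience of a network through flows and labels, which may provide a starting point for fortification against a dynamic interdictor.
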